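# The Expressive Power of One Ancillary Qubit

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parameterized quantum circuit (PQC) may measure all of its qubits, or it may discard some and output a mixture. We determine what the discarded qubits are worth. The output of any circuit that discards one qubit can be reproduced with fidelity $8/9$, at constant overhead, by a circuit that discards none. Relative to a classical oracle, any larger constant requires exponential size, even with arbitrary output phases, clean workspace, and parameters chosen with full knowledge of the oracle. We find the optimal fidelity for every fixed pair of ancilla counts, and obtain a strict hierarchy. Relative to a random oracle, a mixture of two circuits of instantaneous quantum polynomial (IQP) form is already exponentially hard to approximate without discarding a qubit. In the same setting, polynomial-size circuits must discard $n-O(\log n)$ qubits to imitate a classical generator with $n$ latent bits.

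## I. Introduction

A quantum generative model usually prepares a pure state and measures it in the computational basis [1, 2]. Du, Hsieh, Liu and Tao [1] compared multilayer PQCs (MPQCs) of this kind with Boltzmann machines, and ranked the MPQCs first because they contain IQP circuits [3]. They also introduced the Bayesian quantum circuit (BQC), in which ancillary qubits carry a prior and control the blocks applied to the data. Their argument that BQCs are stronger than MPQCs rests on post-selection. Their experiments, however, simply sum over the ancillary outcomes.

This raises two questions. (1) Does discarding ancillary qubits enlarge the class of distributions that can be generated efficiently, and by how much? (2) Can a circuit that discards nothing at least imitate every efficient classical generator?

Earlier separations concern restricted architectures. Glasser et al. [4] separated pure and locally purified matrix product models for exact representation. Kurkin et al. [5] showed that hidden qubits make IQP circuits universal, which they otherwise are not. Majumder et al. [6] showed that shared randomness helps at shallow depth. These results leave open that a larger circuit could always do without the ancillas.

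For general circuits, the closest work concerns coherent sampling [7] and index erasure [8, 9]. There the target is the particular state $\sum_y\sqrt{P(y)}\,|y\rangle$. A generative model may attach any phase to each amplitude, and a good choice of phases can make state preparation much easier [10]. A lower bound must therefore exclude all choices of phases.

We will answer both questions in the oracle model. Define

$$\gamma_k=\frac{\Gamma(k+\frac12)}{\sqrt k\,\Gamma(k)},\qquad F_{d,K}=\Big(\frac{\gamma_d}{\gamma_K}\Big)^2 .$$

We will show that a discarded register of dimension $K$ can always be shrunk to dimension $d$ with fidelity $F_{d,K}$, and that doing better can cost exponentially many gates. In particular $F_{1,2}=8/9$, and $F_{1,K}$ decreases to $\pi/4$. We will then give two separations relative to a random oracle. The second answers question (2) in the negative.

The reason for the threshold is as follows. In a well-spread state, each amplitude is exponentially small and has exponentially little influence on the oracle. A small circuit can respond to that amplitude only to first order. To merge two components it would need a real-linear map $\mathbb C^2\to\mathbb C$ that preserves length, and no such map exists.

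Our tools are the polynomial method [11], Markov's inequality as used for $L_1$ influences [12], and Chatterjee's concentration argument for exchangeable pairs [13]. Hiding a state in the Fourier spectrum of an oracle goes back to Aaronson [14].

## II. Definitions and Preliminaries

### A. Circuits with ancillary qubits

A **$(T,d)$-machine** has at most $T$ qubits and at most $T$ gates. Each gate is an arbitrary two-qubit unitary or an oracle gate $|z,b\rangle\mapsto|z,b\oplus O(z)\rangle$. The qubits start at zero and form three registers: a data register with basis $Y$, a discarded register of dimension $d=2^g$, and a work register.

Write the part of the final state in which the work register is zero as

$$\psi=\sum_{y\in Y}|y\rangle\otimes A_y,\qquad A_y\in\mathbb C^d .$$

We require $Z=\|\psi\|^2\ge 1/T$. The machine generates the distribution $Q(y)=\|A_y\|^2/Z$. Thus clean workspace is allowed, and so is post-selection with success probability at least $1/T$. The layout and all gate parameters may depend on the entire oracle.

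An MPQC has $d=1$. A BQC with $M$ ancillary qubits has $d=2^M$ and generates $\sum_\lambda q(\lambda)|\langle y|U_\lambda|0\rangle|^2$, where $q$ is its prior and the $U_\lambda$ are its conditional blocks.

We compare distributions by their fidelity

$$F(P,Q)=\Big(\sum_y\sqrt{P(y)Q(y)}\Big)^2 .$$

Their total variation distance is at least $1-\sqrt{F(P,Q)}$. For a random vector $B$ we write $\|B\|_2=(\mathbb E\|B\|^2)^{1/2}$. On a Boolean cube we write $\chi_y(z)=(-1)^{y\cdot z}$ and $\hat f(y)=\mathbb E_z f(z)\chi_y(z)$.

### B. Amplitudes as polynomials

Each target distribution will use its own finite part of the oracle, written in signs as $f\in\{\pm1\}^L$. We condition on the rest of the oracle. For a fixed circuit, $\psi(f)$ is a vector-valued multilinear polynomial of degree at most $T$ [11], and $\|\psi(f)\|\le1$ for every $f$.

We handle oracle-dependent parameters with a net. There are $e^{O(T^2\log T)}$ layouts, and each two-qubit gate can be rounded to accuracy $2^{-n}/T$. For $T\ge n$ and large $n$, this gives a fixed set of at most $e^{T^3}$ pairs $(\psi,\kappa)$. It approximates every circuit, for all $f$, and every number $\kappa\in[0,1]$ to within $2^{-n}$.

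Let $\partial_h$ be the derivative in direction $h\in\mathbb R^L$. Let $\partial_R$ be the mixed partial derivative in a set $R$ of coordinates. Put $D=2T^2$.

**Proposition 1.** *Let $p$ be a multilinear polynomial of degree at most $T$, with values in a Hilbert space and norm at most $1$ on $\{\pm1\}^L$. At every point of $[-1,1]^L$,*

$$\|\partial_hp\|\le D\|h\|_\infty,\qquad \|\partial_h^2p\|\le D^2\|h\|_\infty^2,\qquad \sum_{|R|=k}\|\partial_Rp\|^2\le D^{2k}.$$

*Proof.* Multilinearity gives $\|p\|\le1$ on the solid cube. Take $u,w$ in that cube and a unit vector $e$. Markov's inequality, applied to $t\mapsto\mathrm{Re}\langle e,p(u+t(w-u))\rangle$ on $[0,1]$, gives $\|\partial_{w-u}p(u)\|\le D$. For $\|h\|_\infty\le1$, write $h=\frac12[(h-u)-(-h-u)]$. This proves the first bound, and applying it twice proves the second.

Averaging the square of the first bound over random sign vectors $h$ gives $\sum_z\|\partial_zp\|^2\le D^2$. So the gradient divided by $D$ again satisfies the hypothesis. Iteration proves the third bound. ∎

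### C. Concentration

The following is a one-sided form of Chatterjee's argument [13].

**Proposition 2.** *Let $X=\sum_iX_i$ be a finite sum of bounded functions of a random variable $\omega$. For each $i$ let $(\omega,\omega^i)$ be an exchangeable pair, and let primes denote values at $\omega^i$. Suppose that almost surely*

$$\sum_i\mathbb E[X_i'\mid\omega]\le\mu,\qquad \sum_i\mathbb E\big[|X'-X|\,|X_i'-X_i|\;\big|\;\omega\big]\le V.$$

*Then $\Pr[X\ge\mu+\eta]\le e^{-\eta^2/V}$ for all $\eta>0$.*

*Proof.* Let $t\ge0$. Exchangeability and $|e^a-e^b|\le\frac12|a-b|(e^a+e^b)$ give

$$\mathbb E\,e^{tX}(X_i-X_i')=\tfrac12\mathbb E\,(e^{tX}-e^{tX'})(X_i-X_i')\le\tfrac t2\,\mathbb E\,e^{tX}|X'-X||X_i'-X_i|.$$

Summing over $i$ gives $\mathbb EXe^{tX}\le(\mu+tV/2)\,\mathbb Ee^{tX}$. Hence $\log\mathbb Ee^{tX}\le\mu t+Vt^2/4$. Apply Chernoff's bound with $t=2\eta/V$. ∎

### D. Linear images of a random vector

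Since $\gamma_{k+1}/\gamma_k=(k+\frac12)/\sqrt{k(k+1)}>1$, the numbers $\gamma_k$ increase strictly. They start at $\gamma_1=\sqrt\pi/2$ and tend to $1$.

**Proposition 3.** *Let $d\le K$ and let $u$ be uniform on the unit sphere of $\mathbb C^K$. Every real-linear map $\Lambda:\mathbb C^K\to\mathbb C^d$ satisfies*

$$\mathbb E\|\Lambda u\|\le\sqrt{F_{d,K}}\;\|\Lambda u\|_2 .$$

*Equality holds for the projection onto $d$ coordinates.*

*Proof.* By the real singular value decomposition, $\|\Lambda u\|^2$ is distributed as $\sum_{j\le2d}s_ju_j^2$, where $s_j\ge0$ and the $u_j$ are real coordinates. The expected square root is concave and symmetric in the $s_j$. For a fixed sum it is therefore largest when they are equal, which is the case of a multiple of the projection.

A standard Gaussian in $\mathbb R^{2k}$ has expected length $\sqrt{2k}\,\gamma_k$, and its length is independent of its direction. So the projection has $\mathbb E\|\Lambda u\|=\sqrt{d/K}\,\gamma_d/\gamma_K$, while $\|\Lambda u\|_2=\sqrt{d/K}$. ∎

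## III. Expressive Power of Ancillary Qubits

Our main result locates the exact fidelity at which removing ancillas changes from cheap to exponentially expensive.

**Theorem 4.** *Let $d\le K$ be powers of two.*

*(a) With or without an oracle, the output of any circuit that discards a register of dimension $K$, and does not post-select, can be reproduced with fidelity at least $F_{d,K}$ by such a circuit that discards dimension $d$. For fixed $K$ the size grows by a constant factor.*

*(b) There are a classical oracle and an absolute constant $c>0$ with the following property. For every $K$, a uniform family of polynomial-size BQCs with $\log_2K$ ancillary qubits generates distributions $P_n$ such that every $(2^{cn},d)$-machine has*

$$F(P_n,Q)\le F_{d,K}+o(1).$$

*Proof.* Part (a) follows from Theorem 5. Part (b) follows from Theorem 7, whose proof uses the general bound of Theorem 6. ∎

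Because $F_{d,2d}<1$, for each fixed $M$ this oracle gives an exponential separation between $M$ and $M+1$ ancillary qubits at constant error.

**Theorem 5.** *Suppose that a circuit $U$ of size $T$ prepares the unit vector $\sum_y|y\rangle\otimes v_y$ with $v_y\in\mathbb C^K$. Then a circuit of size $O(\sqrt{K/d}\,(T+K^2))$, which discards dimension $d$ and does not post-select, has fidelity at least $F_{d,K}$ with $P(y)=\|v_y\|^2$.*

*Proof.* Let $W$ be a Haar-random unitary on $\mathbb C^K$. Let $\Pi$ project $\log_2(K/d)$ of the ancillary qubits onto zero. Put

$$\alpha=\sqrt{F_{d,K}},\quad s=\sqrt{d/K},\quad a=\sum_y\|\Pi Wv_y\|\|v_y\|,\quad Z=\sum_y\|\Pi Wv_y\|^2 .$$

Proposition 3 gives $\mathbb Ea=\alpha s$ and $\mathbb EZ=s^2$. So some $W$ satisfies

$$a\ge\tfrac\alpha2(s+Z/s)\ge\alpha\sqrt Z .$$

For this $W$, the normalized projected state has output fidelity $a^2/Z\ge F_{d,K}$. Cauchy–Schwarz also gives $\sqrt Z\ge a\ge\alpha s/2$. Exact amplitude amplification [15] therefore prepares that state with $O(1/s)$ uses of $WU$ and its inverse. The unitary $W$ costs $O(K^2)$ gates, and each reflection costs $O(T)$. ∎

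We turn to the lower bound. Put $S=2^n$ and $T=\lfloor2^{cn}\rfloor$. A random sign vector is a **$\rho$-rounding** of $m\in[-1,1]^L$ if its coordinates split into at most four independent blocks, and its law on each block is at most $\rho$ times the product law with mean $m$.

Partition $Y$ into $S$ cells, and let a subscript $i$ denote restriction to cell $i$. Suppose that a random variable $\omega$ determines the oracle part $f$ and a vector $r\in[0,\infty)^Y$ with $\|r\|\le1$ and $\|r_i\|\le TS^{-1/2}$. The vector $r$ will approximate $\sqrt P$.

A **resampling scheme with constant $\alpha\in(0,2]$** consists of an exchangeable pair $(\omega,\omega^i)$ for each cell. Given $\omega$, a cell may be *frozen*, meaning that $\omega^i=\omega$ and $r_i=0$. For every other cell there must be a random vector $\xi$ for which the following hold, conditionally on $\omega$.

**(R1)** Given $\xi$, the oracle $f'$ is a $TS^{1/4}$-rounding of a point

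$$m=f+H(\xi)+\sum_{k\le T}\theta_kw_k+e .$$

Here $H$ is affine in $\xi$. The directions $w_k\in[-1,1]^L$ depend only on $\omega$, and not on $i$ or $\xi$. Moreover $\|H(\xi)\|_\infty,|\theta_k|\le TS^{-1/2}$ and $\|e\|_\infty\le T/S$.

**(R2)** Every family $B=(B_y)_{y\in i}$ of $\mathbb C^d$-valued real-affine functions of $\xi$ satisfies

$$\mathbb E\sum_{y\in i}\|B_y\|\,r_y'\le\alpha S^{-1/2}\|B\|_2 .$$

**(R3)** $\mathbb E\|r'-r\|^2\le TS^{-1/2}$.

Condition (R2) limits what affine functions can achieve. The next theorem shows that small circuits obey the same limit.

**Theorem 6.** *There is an absolute $c>0$ such that the following holds for large $n$. If a resampling scheme with constant $\alpha$ exists, then with probability at least $1-2^{-n}$ every $(T,d)$-machine satisfies*

$$\sum_y\sqrt{Q(y)}\;r_y\le\alpha+1/T .$$

*Proof.* Write $a\lesssim b$ for $a\le T^Cb$, where $C$ is an absolute constant independent of $c$. Fix a circuit and a number $\kappa\in[0,1]$, and define

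$$X_i=\sum_{y\in i}\Big(2\kappa\|A_y(f)\|r_y-\alpha\|A_y(f)\|^2\Big),\qquad X=\sum_iX_i .$$

We verify the hypotheses of Proposition 2. Frozen cells contribute at most zero to its first sum and zero to its second, so we omit them. Expectations in Steps 1–4 are conditional on $\omega$.

*Step 1: rounding noise.* By (R1), $\|m-f\|_\infty\le\delta$ for a fixed $\delta\lesssim S^{-1/2}$. Put $\rho=TS^{1/4}$ and $\sigma=2\delta\rho D^2\lesssim S^{-1/4}$. For small $c$ we have $\sigma\le1/2$. Consider the vector-valued polynomial

$$N(u)=\big((2\delta\rho)^{|R|/2}\,\partial_R\psi(u)\big)_{R\ne\emptyset}.$$

Proposition 1 gives $\|N\|^2\le\sum_{k\ge1}\sigma^k\le2\sigma$ on the cube. Applied to $N$ itself, it gives $\|N(m)-N(f)\|\le D\delta\sqrt{2\sigma}$.

Now expand

$$A_i(f')-A_i(m)=\sum_{R\neq\emptyset}\partial_RA_i(m)\prod_{z\in R}(f'_z-m_z).$$

Under the product law with mean $m$, these terms are orthogonal, and each factor has variance $1-m_z^2\le2\delta$. Group the terms by the set of blocks that $R$ meets. There are at most 15 groups. For a group meeting $j$ blocks, passing to the true law multiplies the second moment by at most $\rho^j$, and $j\le|R|$. Therefore

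$$\mathbb E\big[\|A_i(f')-A_i(m)\|^2\,\big|\,\xi\big]\le15\|N_i(m)\|^2\le30\|N_i(f)\|^2+60\sigma D^2\delta^2. \tag{1}$$

The same expansion for the whole state gives

$$\mathbb E\|\psi(f')-\psi(f)\|\le\sqrt{30\sigma}+D\delta\lesssim S^{-1/8}. \tag{2}$$

*Step 2: the response is affine.* For cell $i$ put

$$B=A_i(f)+\partial_{H(\xi)}A_i(f),\qquad \varepsilon_i=\|A_i(f')-B\|_2 .$$

Then $B$ is affine in $\xi$, and $\|B-A_i(f)\|\lesssim S^{-1/2}$. The error $A_i(f')-B$ is the sum of four terms:

$$A_i(f')-A_i(m),\qquad A_i(m)-A_i(f)-\partial_{m-f}A_i(f),\qquad \sum_k\theta_k\partial_{w_k}A_i(f),\qquad \partial_eA_i(f).$$

We sum their mean squares over the $S$ cells. By (1), the first contributes at most $60\sigma(1+SD^2\delta^2)\lesssim S^{-1/4}$. The second and fourth have norm $\lesssim S^{-1}$ by Proposition 1, so they contribute $\lesssim S^{-1}$. Since the $w_k$ do not depend on $i$, the third contributes $\lesssim S^{-1}\sum_k\|\partial_{w_k}\psi(f)\|^2\lesssim S^{-1}$. Hence

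$$\sum_i\varepsilon_i^2\lesssim S^{-1/4}. \tag{3}$$

*Step 3: the mean.* Let $x=\|A_i(f')\|_2$, so that $\|B\|_2\le x+\varepsilon_i$. Condition (R2) and the bound on $\|r_i'\|$ give

$$\mathbb EX_i'\le2\kappa S^{-1/2}\big(\alpha x+(\alpha+T)\varepsilon_i\big)-\alpha x^2\le\frac{\alpha\kappa^2}S+2(\alpha+T)S^{-1/2}\varepsilon_i .$$

By Cauchy–Schwarz and (3), we obtain $\sum_i\mathbb EX_i'\le\alpha\kappa^2+T^CS^{-1/8}$.

*Step 4: the fluctuations.* We have $|X|\le2$ and

$$|X'-X|\le6\|\psi(f')-\psi(f)\|+2\|r'-r\|.$$

So (2) and (R3) give $\mathbb E|X'-X|\lesssim S^{-1/8}$. Also,

$$|X_i'-X_i|\le|X_i'|+|X_i|\lesssim\|A_i(f)\|^2+S^{-1}+\|A_i(f')-B\|^2 .$$

The first two terms on the right are determined by $\omega$, and their sum over cells is at most $2$. For the third we use $|X'-X|\le4$ and (3). Thus Proposition 2 applies with $V\lesssim S^{-1/8}$.

*Step 5: all machines at once.* Put $\eta=S^{-1/32}$. For small $c$, Proposition 2 gives

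$$\Pr[X>\alpha\kappa^2+2\eta]\le\exp(-S^{1/20}).$$

Take a union bound over the net of Section II B. The quantity $X-\alpha\kappa^2$ is $O(1)$-Lipschitz in $(\psi,\kappa)$. So with probability at least $1-2^{-n}$ we have $X\le\alpha\kappa^2+3\eta$ for all circuits and all $\kappa$.

For a given machine choose $\kappa=\sqrt Z$. Then $X=2Z\sum_y\sqrt{Q(y)}\,r_y-\alpha Z$, and hence

$$\sum_y\sqrt{Q(y)}\,r_y\le\alpha+\frac{3\eta}{2Z}\le\alpha+\frac1T$$

for small $c$. ∎

**Theorem 7.** *There is an oracle for which the conclusion of Theorem 4(b) holds, with $c$ from Theorem 6 and error term $O_K(1/n)$.*

*Proof.* *The oracle.* Let $\ell=\lceil\log_2n\rceil$ and $Y=\{0,1\}^n\times\{0,1\}^\ell\times\{0,1\}^n$. The first component names the cell. For each cell $i$, independently choose a uniform $j_i\in\{0,1\}^\ell$ and a uniform unit vector $u_i\in\mathbb R^{2K}=\mathbb C^K$. For $k\le2K$ and $z\in Y$ put

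$$h_k(z)=S^{-1/2}\sum_iu_{i,k}\,\chi_{(i,j_i,0)}(z),\qquad b_k(z)=\tfrac12\sin\big(h_k(z)/n\big).$$

Draw an independent uniform threshold in $[-1,1]$ for each $(k,z)$. Set $f_k(z)=1$ if the threshold is at most $b_k(z)$, and $f_k(z)=-1$ otherwise. Let $r_y=S^{-1/2}$ at the points $(i,j_i,0)$, and $r_y=0$ elsewhere.

*The BQC.* For $\lambda\le K$, let $V_\lambda$ consist of Hadamard gates, the diagonal unitary $(f_{2\lambda-1}+\mathrm if_{2\lambda})/\sqrt2$, and Hadamard gates. Its output amplitudes are $(\hat f_{2\lambda-1}+\mathrm i\hat f_{2\lambda})/\sqrt2$. Let $Y_0$ be the set of outputs whose third component is zero, and put $v^\lambda=\hat h_{2\lambda-1}+\mathrm i\hat h_{2\lambda}$.

With probability $1-O_K(n^{-2})$, the following hold for all $k$ and $\lambda$.

- $\|(\hat f_k-\hat b_k)|_{Y_0}\|\le n^{-2}$. Indeed, the square has expectation at most $|Y_0|/|Y|=2^{-n}$.
- $\|\hat b_k-\hat h_k/(2n)\|\le n^{-2}$. Khintchine's inequality gives $\mathbb Eh_k(z)^6\le15$, so we may assume $\mathbb E_zh_k(z)^6\le n^2$. Now use $|\sin x-x|\le|x|^3/6$ and Parseval's identity.
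- $|\,\|v^\lambda\|^2-1/K|\le1/n$, by Chebyshev's inequality.

So the component of $V_\lambda|0\rangle$ on $Y_0$ is $(v^\lambda+O(1/n))/(2\sqrt2\,n)$. Let $U_\lambda$ be $V_\lambda$ followed by $\lfloor\frac\pi2n\sqrt{2K}\rfloor$ rounds of amplitude amplification towards $Y_0$. Its output is within $O_K(1/n)$ of $\sqrt K\,v^\lambda$.

Let $P_n$ be generated by these blocks with the uniform prior. Since $\sum_\lambda|v^\lambda_y|^2=r_y^2$, we obtain

$$\|\sqrt{P_n}-r\|=O_K(1/n). \tag{4}$$

*The scheme.* Let $\omega$ consist of $f$ and all pairs $(j_i,u_i)$. Obtain $\omega^i$ by replacing $(j_i,u_i)$ with a fresh pair $(j',u')$ and recomputing $f$ with the same thresholds. The pair $(\omega,\omega^i)$ is exchangeable. Condition (R3) holds because $\|r'-r\|^2\le2/S$.

Let $\xi\in(\mathbb R^{2K})^{2^\ell}$ have $u'$ in position $j'$ and zeros elsewhere. Given $\omega$ and $\xi$, the thresholds are independent and uniform on the intervals allowed by $f$. So $f'$ has independent coordinates. Writing $\beta=b'-b$, its mean is, coordinate by coordinate,

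$$m=f+\frac{\beta-f|\beta|}{1+fb}. \tag{5}$$

Put $\Delta=h'-h$ and $\varphi=\cos(h/n)/(2n)$. Then $|\Delta|\le2S^{-1/2}$, $|\beta-\varphi\Delta|\le1/S$ and $1+fb\ge1/2$. The function $H(\xi)=\varphi\Delta/(1+fb)$ is affine in $\xi$. Furthermore,

$$|\Delta_k|=S^{-1/2}\big|u'_k-u_{i,k}\chi_{(0,j_i\oplus j',0)}\big|$$

is a linear combination of $1$ and $\chi_{(0,j_i\oplus j',0)}$, with coefficients at most $2S^{-1/2}$ in absolute value.

Take as directions the vectors $f|\varphi|\chi_{(0,j,0)}/(1+fb)$, restricted to a single value of $k$. There are $2K2^\ell\le T$ of them, and they depend only on $\omega$. The remainder in (5) is $O(1/S)$. This proves (R1).

For (R2), write $B=a+\Lambda\xi$ and $y'=(i,j',0)$. Since $\mathbb E\xi=0$, we have $\|B\|_2^2=\|a\|^2+\|\Lambda\xi\|_2^2$. Given $j'$, the vector $(\Lambda\xi)_{y'}\in\mathbb C^d$ is real-linear in $u'$. Proposition 3 and Cauchy–Schwarz give

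$$\mathbb E\|B_{y'}\|\le2^{-\ell/2}\|a\|+\sqrt{F_{d,K}}\,\|\Lambda\xi\|_2\le\sqrt{F_{d,K}+1/n}\;\|B\|_2 .$$

Thus (R2) holds with $\alpha=\sqrt{F_{d,K}+1/n}$.

Theorem 6 and (4) now give the fidelity bound. Use disjoint, independent parts of the oracle for different pairs $(K,n)$. For each $K$ and $d$ the failure probabilities are summable in $n$, so the Borel–Cantelli lemma supplies one oracle that works for all of them. ∎

## IV. Bayesian Quantum Circuits with a Random Oracle

The oracle above was designed to attain the exact constant. Separations also hold when the oracle bits are independent and uniform, and the targets are then simpler.

### A. A mixture of two IQP circuits

Read four random functions $f_1,\dots,f_4:\{0,1\}^n\to\{\pm1\}$ from the oracle. Use one ancillary qubit with the uniform prior, and take the blocks $V_1,V_2$ defined above, without amplification. This BQC makes a constant number of queries and generates

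$$P_n(y)=\tfrac14\sum_{k=1}^4\hat f_k(y)^2 .$$

**Theorem 8.** *With probability one over the oracle, every $(2^{cn},1)$-machine has $F(P_n,Q)\le23/24+o(1)$. In particular, its total variation distance from $P_n$ exceeds $1/50$ for all large $n$.*

*Proof.* Let $\omega=f$, and let each output be its own cell. For an output $y$ write $a=(\hat f_k(y))_{k\le4}$. Put $\tau=nS^{-1/2}$ and

$$r_y=\tfrac12\min\{\|a\|,\ \max(2\tau-\|a\|,0)\}.$$

By Hoeffding's inequality, $r=\sqrt{P_n}$ except with probability at most $8Se^{-n^2/8}$.

Freeze $y$ if $\|a\|\ge2\tau$. Otherwise draw an independent $\xi$ from the law of $a$ conditioned on $\|a\|<2\tau$. For each $k$, flip a uniformly random set of $t_k=S|\xi_k-a_k|/2$ entries of $f_k$, chosen among those where $f_k\chi_y$ has the opposite sign to $\xi_k-a_k$. Then $\hat f'_k(y)=\xi_k$.

Given that $y$ is not frozen, $a$ and $\xi$ are independent and identically distributed. Given both, the sets where $f_k\chi_y=1$ and where $f'_k\chi_y=1$ form a uniform nested pair of the prescribed sizes. Hence $(f,f')$ is exchangeable.

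Given $f$ and $\xi$, the flips in block $k$ have the law of independent flips, conditioned on their number being equal to its mean $t_k\le2n\sqrt S$. If $t_k\ge1$, that event has probability at least $(8t_k)^{-1/2}$ [16, Ch. 10, Lemma 7]. So $f'$ is a $4\sqrt n\,S^{1/4}$-rounding of the point (5), now with $b_k=a_k\chi_y$ and $\beta_k=(\xi_k-a_k)\chi_y$. On block $k$ that point is

$$m_k=f_k+(\xi_k-a_k)\chi_y-|\xi_k-a_k|f_k+O(\tau^2).$$

This gives (R1), with $w_k$ the restriction of $f$ to block $k$. The value $r_y$ is a $\frac12$-Lipschitz function of $a$. Parseval's identity therefore gives $\|r'-r\|^2\le\sum_kt_k/S\le8\tau$, which is (R3).

For (R2), first replace $\sqrt S\,\xi$ by a standard Gaussian $\zeta\in\mathbb R^4$. After a rotation, an affine function $B:\mathbb R^4\to\mathbb C$ depends only on $\zeta_1,\zeta_2$. Therefore

$$\big(\mathbb E|B|\,\|\zeta\|\big)^2\le\|B\|_2^2\,\big(4-\mathbb E\,\mathrm{Var}(\|\zeta\|\mid\zeta_1,\zeta_2)\big).$$

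Let $x_0,x_1,x_2$ be independent exponential variables of mean $2$, and put $s=x_1+x_2$. The ratio $(x_1-x_2)/s$ is uniform on $[-1,1]$ and independent of $(x_0,s)$. The expected conditional variance equals

$$\tfrac12\mathbb E\big(\sqrt{x_0+x_1}-\sqrt{x_0+x_2}\big)^2\ge\tfrac14\mathbb E\frac{(x_1-x_2)^2}{2x_0+s}=\tfrac1{12}\mathbb E\frac{s^2}{2x_0+s}\ge\frac{(\mathbb Es)^2}{12\,\mathbb E(2x_0+s)}=\frac16 .$$

Hence $\frac12\mathbb E|B|\|\zeta\|\le\sqrt{23/24}\,\|B\|_2$.

The vector $\sqrt S\,\xi$ converges to $\zeta$ in distribution and in second moment. So the two can be coupled at $L_2$ distance $o(1)$. Under this coupling, every affine $B$ changes by at most $o(1)\|B\|_2$, uniformly in $B$. Since $r'_y\le\|\xi\|/2$, condition (R2) holds with $\alpha=\sqrt{23/24}+o(1)$. Theorem 6 and the Borel–Cantelli lemma finish the proof. ∎

### B. A classical generator

Read a random function $G:\{0,1\}^n\to\{0,1\}^{3n}$ from the oracle. Let $P_n$ be the law of $G(x)$ for a uniform seed $x$. This distribution has an efficient classical sampler. It is also generated by a BQC that holds $x$ in $n$ ancillary qubits.

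**Theorem 9.** *There is an absolute constant $C$ such that, with probability one over the oracle, for all large $n$ and all $T,g$, every $(T,2^g)$-machine satisfies*

$$F(P_n,Q)\le T^C\big(2^{g-n}+2^{-n/2}\big).$$

*Proof.* Put $S=2^n$ and $d=2^g$, and fix a circuit. Let $r$ equal $S^{-1/2}$ on the image of $G$ and zero elsewhere. Define

$$X_x=\frac{\|A_{G(x)}(G)\|}{\sqrt S\,|G^{-1}(G(x))|},\qquad X=\sum_xX_x=\sum_y\|A_y(G)\|r_y .$$

The exchangeable pair for $x$ redraws the value $G(x)$.

Fix a replacement value $y_x$ for every $x$. Let $\Delta_x$ be the change in $\psi$ when $G(x)$ alone is replaced. Encode any choice of which values to replace by a sign vector. Each oracle bit depends on at most one of these signs, so $\psi$ is a bounded polynomial of degree at most $T$ in them. Proposition 1 gives

$$\sum_x\|\Delta_x\|^2\le4D^2,\qquad\Big\|\sum_x\pm\Delta_x\Big\|\le2D\quad\text{for all choices of signs}. \tag{6}$$

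Take all $y_x$ equal to $y$. For $e\in\mathbb C^d=\mathbb R^{2d}$, the second bound gives $\sum_x|\mathrm{Re}\langle e,(\Delta_x)_y\rangle|\le2D\|e\|$. Averaging over a standard Gaussian $e$ yields

$$\sum_x\|(\Delta_x)_y\|\le2D\sqrt{\pi d}.$$

Since $\mathbb E_y\|A_y(G)\|^2\le S^{-3}$, it follows that

$$\sum_x\mathbb E[X_x'\mid G]\le S^{-1/2}\,\mathbb E_y\big[S\|A_y(G)\|+2D\sqrt{\pi d}\big]\le\frac1S+2D\sqrt{\frac{\pi d}S}=:\mu .$$

Next take the $y_x$ independent and uniform. We have

$$|X'-X|\le\|\Delta_x\|+\sqrt{2/S},\qquad X_x'\le S^{-1/2}\big(\|A_{y_x}(G)\|+\|\Delta_x\|\big),\qquad \sum_xX_x^2\le1/S .$$

Conditionally on $G$, the first bound in (6) then gives $\sum_x\mathbb E(X'-X)^2=O(D^2)$ and $\sum_x\mathbb E(X'_x-X_x)^2=O(D^2/S)$. By Cauchy–Schwarz, Proposition 2 applies with $V=O(D^2S^{-1/2})$.

Take $\eta=\sqrt{2T^3V}$ and a union bound over the net. Except with probability $e^{-T^3}$, every circuit of size $T$ has $X\le\mu+\eta+2^{-n}$.

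The function $G$ is injective except with probability at most $1/S$. In that case $r=\sqrt{P_n}$ and $F(P_n,Q)=X^2/Z\le TX^2$, which gives the stated bound. The failure probabilities are summable over $n$ and $T\ge3n$, so the Borel–Cantelli lemma applies. ∎

Constant fidelity at polynomial size therefore requires $g\ge n-O(\log n)$. This is also sufficient. For injective $G$, projecting $k$ seed qubits onto $|+\rangle$ leaves the output distribution unchanged, and amplitude amplification performs the projection in $O(2^{k/2})$ rounds.

## V. Conclusion and Discussion

Our first result is the exact fidelity cost of removing ancillary qubits. A well-chosen projection attains $F_{d,K}$, and no efficient construction that treats the original blocks as black boxes can guarantee more. Relative to an oracle, this proves that BQCs are more expressive than MPQCs, as proposed in [1], using one ancilla and no post-selection. Our second result is that, relative to a random oracle, efficient circuits that discard nothing are not closed under mixtures and do not contain the classical latent-variable models.

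All of the lower bounds use an oracle, and removing it would require a major circuit lower bound. If $\#\mathsf P$ functions had polynomial-size circuits, the marginals of any efficiently generated distribution could be computed to high precision. The method of Grover and Rudolph [17] would then prepare $\sum_y\sqrt{P(y)}\,|y\rangle$ with nothing discarded. A superpolynomial separation without an oracle would thus imply $\mathsf P^{\#\mathsf P}\not\subseteq\mathsf{P/poly}$.

Two questions remain open. One is whether the separation follows from a standard complexity assumption. The other is whether one discarded qubit retains its advantage when the competing circuit may post-select on events of arbitrarily small probability.
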